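# THE ONLINE GAP OF THE SKIVING AND CUTTING STOCK PROBLEMS IN THE DIVISIBLE CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the divisible case of the one-dimensional skiving and cutting stock problems, every item length is a unit fraction of the bin size. The value of the continuous relaxation is then the total length $H$, and the additive integrality gap is at most $4/3$. We study how closely $H$ can be approached when the items arrive one by one and have to be assigned irrevocably. For cutting, we present a deterministic online algorithm with gap $\exp(O(\sqrt{\log H\log\log H}))=H^{o(1)}$, whereas the previous bound was $O(\sqrt H)$. For skiving, we show that such a guarantee is impossible and determine the correct exponent: on inputs fixed in advance, the best worst-case expected gap of a randomized online algorithm is $H^{1/3+o(1)}$.

**Keywords:** Cutting and Packing, Skiving Stock Problem, Divisible Case, Online Algorithms, Unit Fractions.

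## 1 INTRODUCTION

The skiving stock problem (SSP), also known as bin covering, asks for a maximum number of disjoint groups of items, each of total length at least $L$ [1, 14]. In the cutting stock problem (CSP), or bin packing, all items must be distributed over a minimum number of groups of total length at most $L$ [5]. An instance belongs to the *divisible case* if every item length divides $L$.

Martinovic and Scheithauer [9, 10] investigated the distance between the optimal value of the offline SSP and that of its LP relaxation, with a particular emphasis on the divisible case. They also showed that certain instances without the integer rounding property can be transferred between the two problems [10, Theorem 7].

This paper deals with the same LP bound in an online setting, where each item must be assigned before the next one is revealed. It turns out that the two problems then behave very differently. The reason is that a bin with a small empty remainder costs only this remainder in cutting, but almost a whole bin in skiving.

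## 2 DEFINITIONS AND NOTATION

We normalize $L=1$. An item of *type* $q\in\mathbb N$ has length $1/q$. An input is a finite sequence $\sigma$ of items, and $H=H(\sigma)$ denotes their total length. Since $q$ items of type $q$ form a pattern without waste, $H$ is the optimal value of the continuous relaxation of both problems.

**Definition 1.** An *online algorithm* assigns each item to a bin at its arrival, knowing neither the later items nor their number. Items are never moved. The *load* of a bin is the total length of its items. In cutting, no load may exceed $1$. In skiving, a bin of load $x\ge1$ is *filled* and has *excess* $x-1$, while a bin of load $x<1$ has *deficit* $1-x$.

**Definition 2.** The *gap* of an online algorithm on $\sigma$ is

- the number of nonempty bins minus $H$ in cutting, that is, the total empty space in these bins;
- $H$ minus the number of filled bins in skiving, that is, the total excess plus the total load of the unfilled bins.

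For a randomized algorithm, $\sigma$ is fixed in advance and we consider the expected gap.

**Remark 1.** Both offline optima differ from $H$ by at most $4/3$ [8]. Hence all our bounds also hold for the distance to the offline optimum. As usual for online problems, running times are not restricted.

Throughout, $\log$ is the binary logarithm. The standard doubling argument allows us to assume that an upper bound on $H$ is known.

**Lemma 1.** *Suppose that, for every integer $\lambda\ge\lambda_0$, some online algorithm has (expected) gap at most $f(\lambda)$ on all inputs with $H\le2^\lambda$. Then a single online algorithm has (expected) gap at most $\sum_{\lambda=\lambda_0}^{\lambda_1}f(\lambda)$ on every input, where $\lambda_1=\max\{\lambda_0,\lceil\log H\rceil\}$.*

*Proof.* For $\lambda=\lambda_0,\lambda_0+1,\dots$, run the corresponding algorithm with fresh bins on the longest prefix of the remaining input that has total length at most $2^\lambda$. These pieces depend only on the input, and their gaps add up. □

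In Sections 4 and 6 we therefore assume $H\le Z=2^\lambda$, where $\lambda$ is a sufficiently large integer. There, $o(1)$ refers to $\lambda\to\infty$ and is uniform in all other data. A *class* is the set of types in $[n,2n)$, where $n$ is a power of two.

## 3 MOTIVATION AND CONTRIBUTIONS

For arbitrary lengths, the additive integrality gap is now known to be unbounded, both in cutting [11] and in skiving [12]. Moreover, deterministic online algorithms lose a constant fraction of the optimum [4, 13]. The divisible case avoids both obstacles, which raises the question of how much of its offline quality survives online.

A first answer is easy. Give each type $q\le R$ its own bins, and put all other items into common bins, one bin after another. In both problems the gap is $O(R+H/R)$, which is $O(\sqrt H)$ for the best $R$. For cutting, the bound $O(\sqrt H)$ is due to Bar-Noy, Ladner and Tamir [2], who call the problem *unit-fractions bin packing*. They also proved the lower bound $\Omega(\log H)$. We are not aware of any later improvement of the exponent $1/2$, or of a corresponding study for skiving.

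Our results are the following:

- In Section 4, we give a deterministic online cutting algorithm with gap $\exp(O(\sqrt{\log H\log\log H}))$. This lowers the exponent in [2] from $1/2$ to $0$.
- In Section 5, we show that every online skiving algorithm, even a randomized one, has worst-case gap $\Omega(H^{1/3}/\log^{2/3}H)$.
- In Section 6, we give a randomized online skiving algorithm with expected gap at most $H^{1/3+O(1/\log\log H)}$ on every input fixed in advance.

Subsection 4.1 builds on earlier ideas. The link between large Fourier coefficients of reciprocal sums and divisors of nearby integers goes back to Croot [3]. Korsky [7] combined it with the merging of equal fractions and with counts of divisors free of small primes, in order to approximate $1$ by subsums of a given multiset. Lemma 2 is a variant of that argument for small targets and few types.

## 4 A SUBPOLYNOMIAL UPPER BOUND FOR THE CUTTING STOCK PROBLEM

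In this section, let
$$B=2^{\lceil\sqrt{\lambda\log\lambda}\,\rceil},\qquad d=3\lambda .$$
We call an integer $q>1$ *rough* if all its prime factors exceed $B$. A positive integer up to $Z^3$ has at most $3\lambda/\log B\le\log B$ such prime factors, counted with multiplicity. Hence it has at most $B$ rough divisors.

### 4.1 Completing a Bin with Few Types

Our algorithm reserves empty space for items that may arrive later. The next lemma shows that the more types are available, the smaller the space that can be reserved almost without waste.

**Lemma 2.** *Let $n\le Z$, let $P\subseteq[n,2n)$ be a set of rough types, and let $0<r\le1$ satisfy $rn\ge B$ and $r|P|\ge B^2$. Then there are $p_1,\dots,p_d\in P$ and $x_1,\dots,x_d\in\mathbb Z_+$ with*
$$r-\frac1Z\le\sum_{i=1}^d\frac{x_i}{p_i}\le r .$$

*Proof.* Put $\delta=1/(2Z)$ and $k=\lfloor rn/(4d)\rfloor$, so that $k\ge rn/(8d)\ge8$. For given $p_1,\dots,p_d\in P$, let $c_2=\dots=c_d=k$, and let $c_1$ be the largest integer with $\sum c_i/p_i\le r$. Then $c_1\ge k$, and $s=\sum c_i/p_i-r+\delta$ satisfies $|s|\le1/n$.

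Let $x_i=c_i+U_i-U_i'\ge0$, where the $U_i,U_i'$ are independent and uniform on $\{0,\dots,k-1\}$. The function $g(x)=\max\{0,1-|x|/\delta\}$ has Fourier transform $\hat g(t)=\delta\,(\sin(\pi\delta t)/(\pi\delta t))^2$. Fourier inversion gives
$$\mathbb E\,g\Big(\sum_i\frac{x_i}{p_i}-r+\delta\Big)=\int_{\mathbb R}\hat g(t)\cos(2\pi ts)\prod_{i=1}^d\Phi(t/p_i)\,dt, \tag{1}$$
where $\Phi(x)=\big|\frac1k\sum_{u=0}^{k-1}e^{2\pi\mathrm iux}\big|^2\in[0,1]$. It suffices to choose the $p_i$ so that (1) is positive. We consider three ranges.

- **$|t|\le n/4$.** Here the integrand is nonnegative. For $|t|\le1/2$ we have $|2\pi t(U_i-U_i')/p_i|\le1/d$, and so $\Phi(t/p_i)\ge1-1/(2d^2)$. On this interval, each of $\hat g/\delta$, the cosine and the product is at least $0.9$. The range thus contributes at least $\delta/2$.

- **$|t|>4Z^2$.** Since $\hat g(t)\le1/(\pi^2\delta t^2)$, the contribution is at most $2\delta/\pi^2<\delta/4$ in absolute value.

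- **$n/4<|t|\le4Z^2$.** Let $v=2n/k$, so that $v\le n/4$ and $v\le16d/r$. We have $\Phi(x)\le(2k\operatorname{dist}(x,\mathbb Z))^{-2}$. Hence $\Phi(t/p)\le1/4$ unless $p$ divides an integer in $(|t|-v,|t|+v)$. There are at most $33d/r$ such integers, all in $[1,Z^3]$. So at most $33dB/r\le|P|/4$ types are exceptional, and the mean of $\Phi(t/p)$ over $p\in P$ is at most $1/2$. If the $p_i$ are drawn independently and uniformly from $P$, the expected absolute contribution of this range is at most $8Z^2\delta\,2^{-d}<\delta/4$.

Consequently, (1) is positive for some choice of the $p_i$. □

### 4.2 An Algorithm for One Class of Rough Types

Fix a class $[n,2n)$ with $B\le n\le Z$, and assume that all items have rough types from this class. Let
$$\theta_i=B^{-i},\qquad A_i=4B^{i+3},\qquad D_i=(3d)^i .$$
Let $h$ be the largest $i\ge1$ with $\theta_in\ge2B$, or $h=0$ if there is none. Then $h\le\lambda/\log B$, and
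$$\theta_hn<2B^2,\qquad D_h\le\lambda^{2h}\le B^2. \tag{2}$$

**Definition 3.** A *reservation* of type $q$ consists of $x\ge1$ empty places of length $1/q$ in a single bin. Its length is $x/q$, and it disappears when all its places are occupied. Every type that owns a reservation carries a *level* in $\{0,\dots,h\}$.

Whenever many types share a level, we shorten all their reservations. These same types then serve as the set $P$ in Lemma 2.

---
**Algorithm 1**

**Normal step** (an item of type $q$ arrives while no demotion is running). If $q$ owns a reservation, put the item into one of its places. Otherwise, put the item into a new bin, reserve the other $q-1$ places, and give $q$ level $0$.

**Demotion.** As soon as no demotion is running and some level $i<h$ contains at least $A_i$ types, take the largest such $i$ and a set $P$ of exactly $A_i$ types of this level.

1. Cancel every reservation of a type in $P$ that is longer than $\theta_{i+1}$. Its space becomes a *free block*.
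2. While some free block is longer than $\theta_{i+1}$, put the next arriving item into it, whatever its type. This shortens the block.
3. Treat the free blocks one at a time. Apply Lemma 2 to the length of the block and to the $A_i/2$ types of $P$ that have received the fewest reservations in this demotion so far. Replace the block by the resulting reservations, at most one per type. The rest of the block is *lost*.
4. Give level $i+1$ to all types in $P$ that own a reservation.
---

**Lemma 3.** *Algorithm 1 is well defined. At any time, each bin contains lost space of at most $B^2/Z$, and all reservations and free blocks together have length at most $8(\lambda+1)B^5$.*

*Proof.* In a demotion we have $\theta_{i+1}\ge2B/n$. Thus the items in Step 2 fit, and every block in Step 3 has a length $r\in[\theta_{i+1}/2,\theta_{i+1}]$. This gives $rn\ge B$ and $rA_i/2\ge B^2$, as required by Lemma 2.

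We claim that a type of level $i$ owns at most $D_i$ reservations, each of length at most $\theta_i$. This is clear for $i=0$. A demotion from level $i$ creates at most $dA_iD_i$ reservations. A type in the less used half of $P$ has therefore received at most $2dD_i$ of them. So each type of $P$ ends with at most $D_i+2dD_i+1\le D_{i+1}$ reservations, none longer than $\theta_{i+1}$. This proves the claim.

A level $i<h$ only gains types while it contains fewer than $A_i$, and it gains at most $A_i$ at once. Hence it never contains more than $2A_i$ types. Their reservations, including any free blocks made from them, have total length at most $2A_iD_i\theta_i\le8B^5$. For level $h$, the total is at most $nD_h\theta_h\le2B^4$ by (2). Summing over the levels gives the stated bound.

Finally, each bin starts with one reservation. Each application of Lemma 2 replaces a reservation by at most $d$ reservations of a higher level. Thus a bin sees at most $d^h\le B^2$ applications, each losing at most $1/Z$. □

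### 4.3 Arbitrary Types

**Theorem 1.** *There is a deterministic online algorithm for the divisible case of the CSP that uses at most*
$$H+\exp\big(O(\sqrt{\log H\log\log H})\big)$$
*bins on every input with $H\ge16$.*

*Proof.* Assume $H\le Z$. Items of types $q>Z$ are packed separately, a new bin being opened whenever an item does not fit into the current one. Each of these bins, except the last, has empty space less than $1/Z$.

Now let $1<q\le Z$ have smallest prime factor $p\le B$. Items of type $q$ are put into *containers* with $p$ places. If no container for $q$ has an empty place, we create one and first process it as an arriving item of type $q/p$, recursively. At most one container per type is incomplete. Hence the empty places of all containers have total length at most $\sum_{q\le Z}B/q\le\lambda B$.

The items and containers that remain to be packed have type $1$ or a rough type. The former get their own bins. The latter belong to at most $\lambda$ classes, and each class is handled by Algorithm 1. By Lemma 3, the total number $M$ of bins satisfies
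$$M\le H+1+\lambda B+8\lambda(\lambda+1)B^5+M\,\frac{B^2}{Z}.$$
This implies first $M\le4Z$ and then $M\le H+B^6$. Lemma 1 completes the proof. □

## 5 A LOWER BOUND FOR THE SKIVING STOCK PROBLEM

Algorithm 1 may leave very many bins almost full. The next result shows that skiving admits no substitute for this strategy.

**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large $Z$ and every deterministic or randomized online algorithm for the divisible case of the SSP, some input with $H\le Z$ leads to an expected gap of at least $c\,Z^{1/3}/(\log Z)^{2/3}$. The algorithm may know $Z$.*

*Proof.* Let $Q=(Z\log Z)^{1/3}$, $\varepsilon=1/(4Q^2)$ and $N=\lfloor2Z\rfloor$, and let $A$ be the number of primes in $(Q,2Q]$. We send $N$ independent bursts. Each consists of $(p-1)/2$ items of type $p$, where $p$ is uniform among these primes. A burst has total length in $[1/3,1/2)$.

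Let $\Gamma_t$ be the gap after $t$ bursts, and let $\Gamma=\max_{t\le N}\mathbb E\,\Gamma_t$. By averaging, some fixed input has expected gap at least $\Gamma$.

Call a filled bin *cheap* if its excess is less than $\varepsilon$ at the end of the burst in which it was filled. Suppose that a bin becomes cheap in burst $t+1$, and that this burst has type $p$. Before the burst, the bin had a deficit $r<1/2$, and there were at most $2\Gamma_t$ such bins. Moreover, $r\le a/p<r+\varepsilon$ for some integer $a$ with $1\le a<p$. Two such fractions with different primes differ by at least $\varepsilon$, so $r$ determines $p$. Hence the expected number of cheap bins is at most $2N\Gamma/A$.

The expected number of filled bins is at least $N/3-\Gamma$. Each filled bin that is not cheap contributes at least $\varepsilon$ to $\Gamma_N$. Therefore
$$\Gamma\ge\varepsilon\Big(\frac N3-\Gamma-\frac{2N\Gamma}{A}\Big).$$
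If $\Gamma<A/12$, this yields $\Gamma\ge\varepsilon N/12$. Thus $\Gamma\ge\min\{A,\varepsilon N\}/12$. By the prime number theorem, both terms have order $Z^{1/3}/(\log Z)^{2/3}$. □

## 6 A MATCHING EXPONENT FOR THE SKIVING STOCK PROBLEM

The proof of Theorem 2 suggests keeping about $Z^{1/3}$ bins unfilled and accepting an excess of about $Z^{-2/3}$ per bin. Accordingly, let
$$W=2^{\lceil2\lambda/\log\lambda\rceil},\qquad R=2^{\lceil\lambda/3\rceil},\qquad\varepsilon=W^3/R^2 .$$
An integer $q$ has at most $2^{(1+o(1))\ln q/\ln\ln q}$ divisors as $q\to\infty$ [6, Theorem 317]. Hence every $q\le Z$ has at most $W$ divisors.

Each type $q<RW$ fills its own bins, and all types $q\ge1/\varepsilon$ fill common bins, in both cases one bin after another. The other types form at most $\lambda$ classes $[n,2n)$ with
$$RW\le n\le1/(2\varepsilon).$$
These classes are treated separately. Until the proof of Theorem 3, we fix one class and consider only its items.

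Our algorithm gives a bin a random deficit and lets it wait for a type that can complete it almost exactly. That type may stop arriving too early. The bin is then left with a smaller deficit, for which our estimates require more distinct types. Random starting times will ensure that such interruptions are frequent only when many distinct types are present.

### 6.1 Deficits that Suit Many Types

**Definition 4.** A number $r$ *suits* the type $q$ if $[r,r+\varepsilon)$ contains a multiple of $1/q$.

In this case, $\lceil rq\rceil$ items of type $q$ fill a bin of deficit $r$ with excess less than $\varepsilon$.

**Lemma 4.** *Let $\mu$ be a probability distribution on the class with $\mu(q)\le\alpha$ for all $q$. Then the set of all $r\in[0,1/2]$ with $\mu\{q: r\text{ suits }q\}<\varepsilon n/4$ can be covered by at most $32\alpha W/(\varepsilon^2n)$ intervals of length $\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/2$. Let $f_q$ be the indicator function of $\bigcup_a(a/q-\eta,a/q]$ on $\mathbb R/\mathbb Z$, so that $\int f_q=\eta q$. Consider two types $q,q'$ with greatest common divisor $g$ and least common multiple $\Lambda$. Modulo $1$, the differences $a/q-a'/q'$ take each multiple of $1/\Lambda$ exactly $g$ times. Hence
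$$\int f_qf_{q'}\le g\sum_{i\in\mathbb Z}\max\{0,\eta-|i|/\Lambda\}\le g\eta+\eta^2qq'.$$
For fixed $q$, we also have $\sum_{q'<2n}\gcd(q,q')\le\sum_{g\mid q}g\cdot2n/g\le2nW$. So the function $f=\sum_q\mu(q)f_q$ has mean at least $\eta n$ and variance at most $2\eta\alpha nW$. By Chebyshev's inequality, the set $S=\{f<\eta n/2\}$ has measure at most $8\alpha W/(\eta n)$.

If $x\in[r,r+\eta)$ and $f_q(x)=1$, then $r$ suits $q$. Thus $[r,r+\eta)\subseteq S$ for every $r$ in the set to be covered. A maximal $\eta$-separated family of such points has at most $8\alpha W/(\eta^2n)$ members. The intervals of length $\varepsilon$ centered at them form the required cover. □

### 6.2 Rounds, Periods and Lanes

We use the parameters
$$\theta_j=W^{-j},\quad k_j=2n\theta_j,\quad K_j=Wk_{j-1},\quad X=RK_1=2RWn,$$
$$\rho_j=\lambda^{4j}/n,\qquad J_j=6\lambda\rho_{j-1}X .$$
Let $h$ be the largest $j$ with $\theta_jn\ge R$, and put $J=J_{h+1}$. Then $1\le h\le\frac12\log\lambda$, so $\lambda^{4h}=W^{o(1)}$, and
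$$J=RW^{1+o(1)},\qquad Jn=XW^{o(1)},\qquad nk_h\le X. \tag{3}$$

The following notions depend only on the input and can be determined online.

**Definition 5.**

- The input is divided into *rounds*. Within a round, the first $K_1$ items of each type are *early* and all further ones are *late*. A round ends with its $X$-th early item.
- For a segment $I$ of the input, $M_q(I)$ is the number of its early items of type $q$, and $G_j(I)=\sum_q\min\{M_q(I),K_j\}$.
- The *$1$-periods* are the rounds. For $2\le j\le h$, the $(j-1)$-periods are grouped into consecutive *$j$-periods*. A $j$-period ends at the first end of a $(j-1)$-period at which its value $G_j$ is at least $X$.
- The late items of type $q$ form the *lane* $(q,0)$. The early items of type $q$ are dealt cyclically to $2h$ roles: for $1\le j\le h$, an item can be a *$j$-filler* or a member of the *lane* $(q,j)$.

The last round and the last periods may be incomplete.

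**Lemma 5.** *The following assertions hold for $1\le j\le h$:*

1. *In each round, at most $R$ types have late items.*
2. *Every initial segment $I$ of a $j$-period satisfies $G_j(I)\le jX$.*
3. *A complete round contains at least $X/\lambda$ $j$-fillers. A complete $j$-period contains at least $X/\lambda$ items of the lanes $(\cdot,j)$, even if only the first $K_j$ of each lane are counted.*

*Proof.* The first assertion follows from $X=RK_1$. The second follows by induction, since $G_j$ is subadditive and $G_j\le G_{j-1}$. In a complete $j$-period, each role has at least
$$\sum_q\min\{\lfloor M_q/(2h)\rfloor,K_j\}\ge\frac{X}{2h}-n\ge\frac X\lambda$$
items, counting at most $K_j$ per type. As rounds are $1$-periods, this proves the third assertion. □

### 6.3 The Algorithm

An unfilled bin collects surplus items, waits at one of the *levels* $1,\dots,h$, is *attached* to a lane, or has been *abandoned*. Each lane has at most one attached bin, and a bin ceases to be attached when it is filled.

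Bins enter level $j$ at the ends of $j$-periods. There, a bin makes up to $\lambda$ consecutive *attempts*. An attempt lasts two $j$-periods: the bin is *prepared* in the first and *offered* in the second. A bin that is not claimed in any of its attempts is abandoned. Put $F=\lfloor X/(2\lambda)\rfloor$ and $\omega_j=\theta_j/(4\lambda)$.

---
**Algorithm 2**

1. **Late items.** At the first late item of type $q$ in a round, draw an *offset* $U$ uniformly from $\{0,\dots,q-1\}$. The first $2n+U$ late items of type $q$ in this round go to the bin attached to $(q,0)$, as long as there is one. All further ones fill new bins, $q$ items each. The current such bin is attached to $(q,0)$.

2. **Preparation.** At the start of a $j$-period, each bin to be prepared at level $j$, say of deficit $r$, is allotted
   - (a) $\lceil2nr\rceil$ of the first $F$ $j$-fillers of this period, disjointly and by a fixed rule;
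   - (b) one of the next $F$ $j$-fillers, by a uniformly random injection;
   - (c) an independent threshold $y$, uniform in $[r_0-\omega_j,r_0)$, where $r_0=\min\{r,\theta_j\}$.

   The bin takes its items from (a) as long as its deficit exceeds $y$, and later takes its item from (b). If the allotment in (a) is impossible, all these bins are abandoned.

3. **Claims.** For $j\ge1$, each item of lane $(q,j)$ is a *trigger* with probability $\rho_j$, independently. Suppose that, at a trigger, this lane has no attached bin and the deficit $r$ of some bin offered at level $j$ suits $q$. Then the first such bin, in a fixed order, is *claimed*: it leaves the level and is attached to the lane. It receives the last $\lceil rq\rceil$ of the next $k_j$ items of the lane.

4. **Surplus.** All items not used above go to a collecting bin. This bin is replaced by an empty one as soon as its deficit is at most $2\theta_1$. At the end of each round, the replaced bins enter level $1$.

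5. **Release.** At the end of a $j$-period, every attached bin with deficit in $(\theta_j,\theta_{j-1}]$ leaves its lane and enters level $j$.
---

A bin enters level $j$ with a deficit greater than $\theta_j$. Each preparation lowers $\min\{r,\theta_j\}$ by less than $\omega_j+2/n\le2\omega_j$. Hence
$$\text{every bin offered at level } j \text{ has a deficit in }(\theta_j/2,\theta_j). \tag{4}$$
In particular, $\lceil rq\rceil\le k_j$ in Rule 3. Bins are filled only by Rules 1 and 3, so every excess is less than $\varepsilon$.

### 6.4 The Number of Unfilled Bins

Fix a position $t$ of the input, and consider the moment after this item has been placed but before any release. For $j\le h$, let $Y_j(t)$ be the number of attached bins with deficit in $(\theta_j,\theta_{j-1}]$. Let $Y_{h+1}(t)$ count those with deficit at most $\theta_h$.

**Lemma 6.** *For $1\le j\le h+1$ there is a random variable $N_j(t)\ge Y_j(t)$ that depends only on the triggers and offsets drawn up to $t$ and satisfies $\mathbb P(N_j(t)>J_j)\le2^{-R}$.*

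*Proof.* For $j\le h$, let $I$ be the current $j$-period up to $t$. For $j=h+1$, let $I$ be the whole input up to $t$. Deficits never increase, so by Rule 5 a bin counted by $Y_j(t)$ was attached during $I$. By (4), its lane $(q,i)$ has $i<j$. Number the items of this lane, and let $M$ be the last number up to $t$.

- **Case 1: $i\ge1$.** Let the bin have been claimed at item $u$. We show that $0<u+k_i-M\le k_{j-1}$. This is obvious for $i=j-1$. For $i<j-1$, the deficit is below $\theta_i/2$, so the bin has already begun to receive items by (4). It then lacks exactly $u+k_i-M$ items, and a deficit of at most $\theta_{j-1}$ requires at most $k_{j-1}$. Thus $u$ lies in a set of at most $\min\{M_q(I),k_{j-1}\}$ items determined by the input. For each of them, we include in $N_j(t)$ the indicator that it is a trigger.

- **Case 2: $i=0$.** Let the bin have been started with item $u$. It has received all items of the lane since then, so it lacks $q-(M-u+1)\in[1,k_{j-1}]$ items. Thus $u$ lies in a set of at most $k_{j-1}$ items of $I$ determined by the input. For each round, we include in $N_j(t)$ the indicator that the offset of $q$ starts a bin in this set. A given item starts a bin for at most one value of the offset, so these indicators have total mean at most $\rho_0k_{j-1}$. They occur only if $q$ has a late item in $I$, in which case $M_q(I)\ge K_1\ge k_{j-1}$.

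The resulting sum $N_j(t)$ consists of independent indicators. By Lemma 5 for $j\le h$, and by (3) for $j=h+1$,
$$\mathbb E\,N_j(t)\le\sum_{i<j}\rho_i\sum_q\min\{M_q(I),k_{j-1}\}\le2\rho_{j-1}\lambda X=J_j/3 .$$
Hence $\mathbb E\,2^{N_j(t)}\le e^{J_j/3}$. Markov's inequality gives $\mathbb P(N_j(t)>J_j)\le2^{-J_j/3}\le2^{-R}$. □

We call the end $t$ of a round *regular* if $N_j(t')\le J_j$ for all $j$ and all ends of rounds $t'\le t$.

**Lemma 7.** *After a regular end of a round, at most $\lambda J$ bins are attached, and level $j$ holds at most $2\lambda J_j\le F/2$ bins. Moreover, every allotment made by Rule 2(a) at this moment is possible.*

*Proof.* The first bound is immediate. A level $j\ge2$ has received at most $J_j$ bins at each end of a $j$-period. In one round there are at most $X+4nR\le2X$ surplus items, so at most $4X/n+1$ collecting bins are replaced. At most $R$ further bins are released to level $1$, by Lemma 5. Hence level $1$ receives at most $J_1$ bins per round. Since a bin stays at its level for at most $2\lambda$ periods, the second bound follows, using (3).

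Apart from the at most $R$ bins just released to level $1$, every bin to be prepared has a deficit of at most $2/W$. By (3), the demand in Rule 2(a) is at most
$$2\lambda J\cdot\frac{5n}{W}+2nR=XW^{-1+o(1)}\le F. \qquad\square$$

The main step is to show that an attempt is likely to succeed, although many bins compete for the same triggers.

**Lemma 8.** *Fix the history up to the start of an attempt of a bin $b$ at level $j$, and assume that the input completes both periods of this attempt. Then the probability that the first period has a regular end and $b$ is not claimed in the second is at most $1/2$.*

*Proof.* We condition further on all triggers and offsets of the first period, and on the choices in Rule 2 for the other bins of level $j$. This determines whether the first period has a regular end, and we may assume that it does. It also determines the deficits of the other bins offered in the second period, and the state of the lanes $(\cdot,j)$ at the start of that period.

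**Part 1: The deficit of $b$.** The threshold of $b$ is still uniform. Independently, its item from Rule 2(b) is uniform among at least $F/2\ge X/(8\lambda)$ fillers. By Lemma 5 these fillers lie in one round, so the type $p$ of this item takes each value with probability at most $8\lambda K_1/X=8\lambda/R$.

Let $r'$ be the deficit of $b$ before it takes this item. The possible values of $r'$ are more than $1/(2n)$ apart, and each has probability at most $1/(n\omega_j)$. The final deficit is $r=r'-1/p$. A given interval $T$ of length $\varepsilon$ can be reached from at most three values of $r'$, and from each of them with at most $4n^2\varepsilon+1\le5n^2\varepsilon$ types $p$. Therefore
$$\mathbb P(r\in T)\le\frac{3}{n\omega_j}\cdot5n^2\varepsilon\cdot\frac{8\lambda}{R}=\frac{480\lambda^2n\varepsilon}{\theta_jR}. \tag{5}$$

**Part 2: The process without $b$.** By (4) and Rule 5, no bin is released from a lane $(\cdot,j)$ before the end of the second period. Consider an auxiliary run of Rule 3 for level $j$ in this period, with the same triggers but without the bin $b$. This run is independent of $r$, and it agrees with the actual run until $b$ is claimed.

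We look only at the first $K_j$ items of each lane $(q,j)$ in this period. By Lemma 5 there are at least $X/\lambda$ of them. In the auxiliary run, such an item is called

- *busy* if its lane has an attached bin,
- *contested* if it is not busy and the deficit of some offered bin suits $q$,
- *open* otherwise.

This status is determined before it is decided whether the item is a trigger.

By Lemma 7, at most $3\lambda J$ bins are attached to these lanes at some time of the period. Each makes at most $k_j\le2n/W$ items busy. By (3), at most $X/(4\lambda)$ items are busy.

Each contested item leads to a claim with probability $\rho_j$, and there are at most $2\lambda J_j$ claims. So the expected number of contested items is at most $2\lambda J_j/\rho_j=12X/\lambda^2$. By Markov's inequality, at least $X/(2\lambda)$ items are open, except with probability $48/\lambda$.

**Part 3: The claim of $b$.** Fix an auxiliary run with at least $X/(2\lambda)$ open items, and let $\mu$ be the distribution of their types. Lemma 4 applies with $\alpha=2\lambda K_j/X=2\lambda W\theta_j/R$. By (5), the probability that $r$ suits the types of fewer than $N=\varepsilon nX/(8\lambda)$ open items is at most
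$$\frac{32\alpha W}{\varepsilon^2n}\cdot\frac{480\lambda^2n\varepsilon}{\theta_jR}=O\Big(\frac{\lambda^3W^2}{\varepsilon R^2}\Big)=O\Big(\frac{\lambda^3}{W}\Big).$$

Now fix $r$ instead, and reveal the triggers in order. The probability that $r$ suits the types of at least $N$ open items, none of which is a trigger, is at most $e^{-\rho_jN}\le e^{-W}$. If one of these items is a trigger, then the actual run claims $b$ at this item or earlier.

Altogether, the attempt fails with probability at most $48/\lambda+O(\lambda^3/W)+e^{-W}\le1/2$. □

Now we can prove the main result of this section.

**Theorem 3.** *There is a randomized online algorithm for the divisible case of the SSP whose expected number of filled bins is at least*
$$H-H^{1/3+O(1/\log\log H)}$$
*on every input with $H\ge16$ that is fixed in advance.*

*Proof.* Assume $H\le Z$. At most $Z$ bins are filled, so the total excess is at most $\varepsilon Z\le W^3Z^{1/3}$. The types $q<RW$ and $q\ge1/\varepsilon$ leave at most $RW$ nonempty bins unfilled.

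Consider one class. It has at most $Z$ complete rounds, since each has total length greater than $1$. Let $\mathcal G$ be the event that $N_j(t)\le J_j$ for all $j$, at all ends of rounds and at the last item. By Lemma 6, $\mathcal G$ fails with probability at most $\lambda(Z+1)2^{-R}$. The unfilled bins have total load at most $Z$, so this case contributes $o(1)$ to the expected gap.

On $\mathcal G$, at most $O(\lambda^2J)$ bins are attached, waiting or collecting at the end, by Lemma 7 and its proof. Moreover, a bin is then abandoned only after $\lambda$ failed attempts. For the bin that enters a given level at a given time with a given rank, repeated use of Lemma 8 shows that this happens together with $\mathcal G$ with probability at most $2^{-\lambda}=1/Z$. At most $hZJ$ combinations of level, time and rank can occur on $\mathcal G$. Hence the abandoned bins contribute at most $hJ$ to the expected gap.

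By (3), all classes together contribute $O(\lambda^3J)=RW^{1+o(1)}$. The expected gap is therefore
$$O(W^3Z^{1/3})=Z^{1/3+O(1/\log\log Z)},$$
and Lemma 1 completes the proof. □

Combining Theorems 2 and 3 determines the exponent.

**Corollary 1.** *In the divisible case of the SSP, the best worst-case expected gap of a randomized online algorithm, over all inputs of total length at most $H$ that are fixed in advance, is $H^{1/3+o(1)}$ as $H\to\infty$.*

## 7 CONCLUSIONS

We compared online algorithms for the divisible case with the value $H$ of the continuous relaxation. Offline, the cutting and the skiving stock problem both have a gap of at most $4/3$. Online, the exponent of the gap is $0$ for cutting, even with a deterministic algorithm, and it is $1/3$ for skiving with randomized algorithms.

Two questions remain open. For cutting, the gap lies between the lower bound $\Omega(\log H)$ of [2] and the bound of Theorem 1, and we do not know whether a polylogarithmic guarantee is possible. For skiving, Algorithm 2 relies on the input being independent of its random choices. For deterministic algorithms, our results only place the exponent between $1/3$ and $1/2$.
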